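\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\reach}{reach}

\begin{document}
\begin{frontmatter}

\title{Geodesic versus Euclidean Distance on Manifolds with General Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask whether two matrices that satisfy $X\tp BX=J$ can always be joined by a feasible path of length comparable to their Euclidean distance. We answer this question for all symplectic Stiefel, indefinite Stiefel and hyperbolic manifolds. In the symplectic case the answer is always yes, and the manifold meets every spectral-norm ball in a connected set. If $B$ and $J$ are symmetric with signatures $(n_+,n_-)$ and $(p_+,p_-)$, and $p=p_++p_-$, the answer on each connected component is yes unless $0<p_+<n_+\le p$ or $0<p_-<n_-\le p$. In these two ranges, points at Euclidean distance $2$ can have arbitrarily large geodesic distance. Both results follow from a description of the connected components of the set of subspaces on which a matrix pencil is positive definite. For tall matrices we obtain dimension-free constants. We also determine the reach of every standard manifold in these families. It is $\sqrt2$ for the symplectic groups and $1$ for the pseudo-orthogonal groups, although their constraint Jacobians can degenerate at infinity.
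\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper, we study the metric geometry of the feasible region
\begin{equation}\tag{GO}\label{go}
  \M=\{X\in\R^{n\times p}: X\tp BX=J\}
\end{equation}
under the following standing assumption.

\begin{assumption}
The matrices $B$ and $J$ are nonsingular and $\M\neq\emptyset$. Either both matrices are symmetric (the \emph{symmetric case}) or both are skew-symmetric (the \emph{skew case}).
\end{assumption}

With $\phi(X)=BXJ^{-1}$, this is the constraint $X\tp\phi(X)=I_p$ of Zhang, Liu, Xiao and Tang \cite{ZLXT}. They equip $\M$ with the metric induced by the Frobenius inner product, and they compare Riemannian methods on $\M$ with penalty methods in $\R^{n\times p}$. The two kinds of method see different distances. The first sees the geodesic distance $d(X,Y)$, which is the infimum of the lengths of feasible paths. The second sees the Frobenius distance $\|X-Y\|$. This leads to the following question.

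\begin{quote}
\emph{Is there a constant $K$ such that $d(X,Y)\le K\|X-Y\|$ for all $X,Y$ in the same connected component of $\M$?}
\end{quote}

If so, we call $\M$ \emph{normally embedded}. Three of the six examples in \cite{ZLXT}, namely the Stiefel, generalized Stiefel and tensor Stiefel manifolds, are compact, and for them the answer is trivially yes. The other three are unbounded in general. The estimates of \cite{ZLXT} do not decide the question for them, because those estimates hold on neighborhoods whose radii depend on the base point and may tend to zero. For the same reason we also ask for the \emph{reach} of $\M$, that is, the radius of the largest open tube in which nearest points are unique. Table \ref{tab} gives the answers.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\toprule
Manifold & Normally embedded & Reach\\
\midrule
Symplectic Stiefel, $p=2$ or $p=n$ & always & $\sqrt2$\\
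Symplectic Stiefel, $2<p<n$ & always & $0$\\
Stiefel and hyperbolic ($J$ definite) & always & $1$\\
Indefinite Stiefel, $p=n$ & always & $1$\\
Indefinite Stiefel, $J$ indefinite, $p<n$ & iff $n_+\notin(p_+,p]$ and $n_-\notin(p_-,p]$ & $0$\\
\bottomrule
\end{tabular}
\caption{Summary of the results. In every row, $n$ and $p$ are the numbers of rows and columns of $X$. In the symmetric case, $(n_+,n_-)$ and $(p_+,p_-)$ are the signatures of $B$ and $J$. The reach is stated for orthogonal $B$ and $J$.}
\label{tab}
\end{table}

\begin{remark}
The criterion is not monotone in the number of columns. In four-dimensional Minkowski space, consider orthonormal frames with one timelike vector and $k$ spacelike vectors. They form a normally embedded manifold for $k=0,1,3$, but not for $k=2$.
\end{remark}

\subsection{Related Works}

Riemannian tools for \eqref{go} were developed in \cite{GSAS,GSAS2} for the skew case, in \cite{TS,Sato} for the symmetric case, and in \cite{ZLXT,PG} within common frameworks. On the compact Stiefel manifold, Mataigne, Absil and Miolane \cite{MAM} bounded geodesic distances in terms of the Frobenius distance. Wang and Lim \cite{WL} showed that Stiefel geodesic distances have no closed form in general, so one cannot expect to settle our question by a formula.

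Normal embedding is a standard notion in Lipschitz geometry \cite{BM}. The closest earlier results that we know concern cones of matrices. Katz, Katz, Kerner and Liokumovich \cite{KKKL} proved normal embedding for the matrices of positive determinant. Kerner, Pedersen and Ruas \cite{KPR} proved it for the rank strata of rectangular, symmetric and skew-symmetric matrices. The manifolds \eqref{go} are not cones, and we are not aware of an earlier classification for them.

Our proofs use the inertia of a pencil of quadratic forms. The idea that inertia governs the topology of a system of quadratic inequalities is due to Agrachev; see Agrachev and Lerario \cite{AL}. That theory treats inequalities in one vector, which is the case $r=1$ of Theorem \ref{thm:sym} below. We need matrix inequalities on subspaces of arbitrary dimension. Connected intersections with balls also appear in Banchoff's spherical two-piece property \cite{Ban} and in approximation theory \cite{AT}. In the skew case the constraint is a moment map, so our result resembles the connectedness theorems of Atiyah and Kirwan \cite{Ati,Kir}. However, a ball with an arbitrary center is not invariant under the group, and our proof does not use those theorems.

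\subsection{Contributions}

We determine when two subspaces on which a pencil is positive definite can be deformed into each other. For a real symmetric pencil, the only obstructions are the signs of certain determinants (Theorem \ref{thm:sym}). For a symmetric matrix paired with a skew-symmetric one, there is no obstruction (Theorem \ref{thm:skew}). From this we classify the normally embedded manifolds \eqref{go} (Theorems \ref{thm:sp} and \ref{thm:ind}). For tall matrices we bound $K$ by an absolute constant, and for sufficiently tall matrices we show that the optimal constant is $\pi/2$ (Proposition \ref{prop:tall}). Finally, we compute the reach (Theorem \ref{thm:reach}).

\subsection{Organization}

Section \ref{sec:2} fixes notation and states the results that we quote. Section \ref{sec:3} treats pencils. Section \ref{sec:4} compares the two distances, and Section \ref{sec:5} computes the reach.

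\section{Preliminaries}\label{sec:2}

\subsection{Notations and terminologies}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and we put
\[
\mathbb B(A,R)=\{Z\in\R^{n\times p}:\|Z-A\|_2\le R\}.
\]
For a Hermitian matrix $H$, we put $H(v)=v^*Hv$ and denote by $\ind H$ the number of positive eigenvalues. The cone $\{v:H(v)>0\}$ deformation retracts onto the nonzero vectors of the positive spectral subspace. Hence it is connected over $\mathbb C$. Over $\R$ it is connected if $\ind H\ge2$, and it has two opposite components if $\ind H=1$.

We say that \eqref{go} is \emph{standard} if
\[
B=\diag(I_{n_+},-I_{n_-}),\qquad J=\diag(I_{p_+},-I_{p_-}),
\]
or if $B$ and $J$ both have the form $\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. An invertible substitution $X\mapsto P_1XP_2$ makes \eqref{go} standard and does not affect normal embedding. If $B$ and $J$ are orthogonal, the substitution can be chosen isometric. In the standard symmetric case we write
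\[
X=\begin{pmatrix}X_+\\X_-\end{pmatrix}=\begin{pmatrix}X_{++}&X_{+-}\\X_{-+}&X_{--}\end{pmatrix},
\qquad X_{++}\in\R^{n_+\times p_+}.
\]

\subsection{Auxiliary results}

The first lemma holds because a nested intersection of compact connected sets is connected.

\begin{lemma}\label{lem:nest}
If two points lie in one component of each member of a nested family of compact metric spaces, then they lie in one component of the intersection.
\end{lemma}

\begin{lemma}[{\cite[Chapter 4]{YC}}]\label{lem:length}
Let $\mathcal S$ be a semialgebraic set contained in a Euclidean ball of radius $R$. Any two points in one component of $\mathcal S$ are joined in $\mathcal S$ by a path of length at most $cR$. The constant $c$ depends only on the ambient dimension and on the number and degrees of the polynomials defining $\mathcal S$.
\end{lemma}

In particular, the components of $\M\cap\mathbb B(A,R)$ have diameter at most $c(n,p)R$ with respect to $d$.

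\begin{lemma}[Yuan \cite{Yuan}]\label{lem:yuan}
If no convex combination of two real quadratic forms is negative semidefinite, then there is a vector at which both forms are positive.
\end{lemma}

\begin{lemma}[{Federer \cite[Theorem 4.18]{Fed}}]\label{lem:fed}
A closed submanifold $\M$ has $\reach\M\ge\rho>0$ if and only if
\[
|\langle Y-X,N\rangle|\le\frac{1}{2\rho}\|Y-X\|^2\|N\|
\]
for all $X,Y\in\M$ and all normal vectors $N$ at $X$.
\end{lemma}

\section{Positive subspaces of a matrix pencil}\label{sec:3}

Let $Q\in\R^{m\times m}$ be symmetric, and let $S\in\R^{m\times m}$ be symmetric or skew-symmetric. We consider the Hermitian pencil
\[
H_\tau=Q+\tau\iota S,\qquad
\iota=\begin{cases}1&\text{in the symmetric case},\\ \mathrm i&\text{in the skew case}.\end{cases}
\]
An \emph{$r$-plane} is an $r$-dimensional subspace of $\R^m$. Planes are oriented in the symmetric case and unoriented in the skew case. A \emph{frame} of a plane is a matrix $U\in\R^{m\times r}$ whose columns form a basis of it, positively oriented in the symmetric case. We define the open set
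\[
\K_\gamma=\{r\text{-planes}: U\tp H_\tau U\succ0\text{ for all }\tau\in[0,\gamma]\}.
\]
Replacing $\succ$ by $\succeq$ defines a compact set $\overline\K_\gamma$. In the symmetric case it suffices to check $\tau=0$ and $\tau=\gamma$. In the skew case $H_{-\tau}$ is the complex conjugate of $H_\tau$, so the inequality at $\tau=\gamma$ implies it on all of $[-\gamma,\gamma]$. The aim of this section is to find the components of $\K_1$.

\subsection{Two reductions}

We call the pencil \emph{transversal} if $Q$ is nonsingular and
\[
\tau\in[0,1],\quad H_\tau v=0,\quad v\ne0\qquad\Longrightarrow\qquad v^*Sv\neq0 .
\]
In the skew case the same implication then holds on $[-1,1]$. Transversality is preserved when the interval is shortened to $[0,\gamma]$. It is also inherited by each summand of a decomposition of $\R^m$ that is orthogonal for both $Q$ and $S$.

\begin{lemma}\label{lem:gen}
The pencil $H_\tau-\varepsilon I$ is transversal for all but finitely many $\varepsilon$. A transversal pencil is singular for only finitely many $\tau\in[0,1]$.
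\end{lemma}

\begin{proof}
By Rellich's theorem \cite[Chapter II, \S6]{Kato}, $H_\tau$ has real-analytic eigenvalues $\lambda_j(\tau)$ and orthonormal eigenvectors $v_j(\tau)$. Exclude the numbers $\lambda_j(0)$, the critical values of the $\lambda_j$ on $[0,1]$, and the values at which two nonidentical branches meet over $[0,1]$. This is a finite set.

For any other $\varepsilon$, the kernel of $H_\tau-\varepsilon I$ is spanned by eigenvectors belonging to identical branches. Differentiating the eigenvalue equation gives $v_k^*\iota Sv_j=\lambda_j'\delta_{jk}$ for these vectors, and $\lambda_j'\ne0$. This proves the first claim. The identity $v_j^*\iota Sv_j=\lambda_j'$ also shows that no branch of a transversal pencil vanishes identically, which proves the second.
\end{proof}

The next lemma says that a component can split only when the endpoint of the interval passes a singular parameter.

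\begin{lemma}\label{lem:def}
Let the pencil be transversal, let $0\le\beta\le1$, and suppose that $H_\tau$ is nonsingular for $\beta<\tau\le1$. If two planes in $\K_1$ are joined in $\K_\beta$, then they are joined in $\K_1$.
\end{lemma}

\begin{proof}
We may assume $\beta<1$. The parameters $\gamma'\in[\beta,1]$ for which the two planes are joined in $\K_{\gamma'}$ form a relatively open interval containing $\beta$. Let $\gamma>\beta$ be its supremum. It suffices to join the planes in $\K_\gamma$. By Lemma \ref{lem:nest}, they lie in a connected set $\mathcal C\subset\overline\K_\gamma$.

Put $a=0$ in the symmetric case and $a=-\gamma$ in the skew case. Then $H_a$ and $H_\gamma$ are nonsingular. Let $U$ be a frame of a plane $\Pi\in\overline\K_\gamma$. We claim that some real matrix $Z$ satisfies
\begin{equation}\label{eq:push}
U\tp(Z\tp H_\tau+H_\tau Z)U\succ0\qquad\text{for }\tau=a,\gamma .
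\end{equation}
If not, the separation theorem gives positive semidefinite matrices $\Lambda,\Lambda'$, not both zero, such that
\[
H_aU\Lambda'+H_\gamma U\Lambda=0 .
\]
In the skew case we separate only the inequality at $\gamma$. This gives $\operatorname{Re}(H_\gamma U\Lambda)=0$, and we take $\Lambda'=\overline\Lambda$.

Two positive semidefinite matrices can be diagonalized by one congruence, say $\Lambda=TDT^*$ and $\Lambda'=TD'T^*$ with $T$ invertible. Hence some column $u\ne0$ of $UT$ satisfies
\[
(\lambda'H_a+\lambda H_\gamma)u=0,\qquad \lambda,\lambda'\ge0,\quad(\lambda,\lambda')\ne0 .
\]
Nonsingularity of $H_a$ and $H_\gamma$ forces $\lambda,\lambda'>0$. Since $H_a(u)$ and $H_\gamma(u)$ are nonnegative, both vanish, and so $u^*Su=0$. But $u$ is a kernel vector at an intermediate parameter. This contradicts transversality and proves the claim.

Condition \eqref{eq:push} is open in $\Pi$ and convex in $Z$. A partition of unity therefore gives a continuous choice $Z(\Pi)$ on $\overline\K_\gamma$. By compactness, there is $t_0>0$ such that $\Pi\mapsto(I+tZ(\Pi))\Pi$ maps $\overline\K_\gamma$ into $\K_\gamma$ for all $t\in(0,t_0]$. The image of $\mathcal C$ at time $t_0$ is connected, and the two given planes stay in $\K_\gamma$ for $t\in[0,t_0]$. Hence they are joined in $\K_\gamma$.
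\end{proof}

\subsection{The symmetric case}

We call $\tau$ \emph{tight} if $\ind H_\tau=r$. Suppose that $\tau$ is tight and that $H_\tau$ is positive definite on two planes with frames $U$ and $U'$. Then
\begin{equation}\label{eq:nonzero}
\det(U\tp H_\tau U')\ne0 .
\end{equation}
Indeed, otherwise a nonzero vector of the second plane would be $H_\tau$-orthogonal to the first plane, and we would have $\ind H_\tau>r$. The signs of these determinants turn out to be the only obstructions.

\begin{theorem}\label{thm:sym}
Let $S$ be symmetric and $r\ge1$. Two planes in $\K_1$ with frames $U,U'$ lie in the same component if and only if
\begin{equation}\label{eq:sign}
\det(U\tp H_\tau U')>0\qquad\text{for every tight }\tau\in[0,1].
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:nonzero}, condition \eqref{eq:sign} is unaffected when either plane moves in $\K_1$. It holds for equal planes, so it is necessary.

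Now assume \eqref{eq:sign}. It remains true for $H_\tau-\varepsilon I$ when $\varepsilon>0$ is small. Otherwise a limit of offending parameters would be tight, by lower semicontinuity of the index, and would violate \eqref{eq:sign}. This perturbation shrinks $\K_1$ and keeps the two planes in it. By Lemma \ref{lem:gen}, we may thus assume that the pencil is transversal. We argue by induction on $m$.

Suppose first that no $\tau\in[0,1]$ is singular. By Lemma \ref{lem:def}, it suffices to join the planes in $\K_0$. Shrinking the negative spectral component of $Q$ moves both planes into the positive spectral subspace. The oriented Grassmannian of that subspace is connected unless $\ind Q=r$. In the latter case $0$ is tight, and \eqref{eq:sign} says that the two orientations agree.

Otherwise, Lemma \ref{lem:def} lets us shorten the interval so that it ends at its last singular parameter. After rescaling, $H_1v=0$ for some $v\neq0$. Transversality gives $Q(v)\ne0$. Let $V$ be the $Q$-orthogonal complement of $v$. Since $H_\tau v=(1-\tau)Qv$, the decomposition $\R v\oplus V$ is orthogonal for the whole pencil.

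\emph{Case 1: $Q(v)<0$.} Shrinking the $v$-component does not decrease any $H_\tau$ with $\tau\in[0,1]$. It therefore moves both planes into $V$ within $\K_1$. Restriction to $V$ does not change $\ind H_\tau$, so the induction hypothesis applies.

\emph{Case 2: $Q(v)>0$ and $r\ge2$.} After a small perturbation, neither plane lies in $V$. The first plane then has a frame
\begin{equation}\label{eq:frame}
(tv+y,\;U_1)
\end{equation}
with $t=1$, where $y$ and the columns of $U_1$ lie in $V$ and
\begin{equation}\label{eq:pair}
U_1\tp H_0U_1\succ0,\qquad U_1\tp H_1U_1\succ0,\qquad U_1\tp H_1y=0,\qquad H_1(y)>0 .
\end{equation}
The second plane has similar data $(y',U_1')$. The Gram matrix of \eqref{eq:frame} depends on $t$ only through the term $t^2(1-\tau)Q(v)$ in its first diagonal entry. Hence increasing $t$ keeps the plane in $\K_1$. Moreover, every path of pairs satisfying \eqref{eq:pair} gives a path in $\K_1$ once $t$ is large enough.

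A parameter $\tau<1$ is tight for $r$-planes in $\R^m$ exactly when it is tight for $(r-1)$-planes in $V$. The determinant in \eqref{eq:sign} equals
\[
t^2(1-\tau)Q(v)\det(U_1\tp H_\tau U_1')+\text{const}.
\]
Letting $t\to\infty$ and using \eqref{eq:nonzero}, we get $\det(U_1\tp H_\tau U_1')>0$ at these parameters. The parameter $1$ is not tight for $(r-1)$-planes in $V$, because $\ind(H_1|_V)=\ind H_1\ge r$. By induction, $U_1$ can be deformed into $U_1'$.

Along this deformation, the admissible vectors $y$ form the positive cone of a continuously varying form of constant index $\ind H_1-r+1\ge1$. Its positive spectral subspace varies continuously, so $y$ can be carried along. We may therefore assume $U_1=U_1'$. If $\ind H_1>r$, the cone is connected and we are done. If $\ind H_1=r$, then $1$ is tight and \eqref{eq:sign} gives $y\tp H_1y'>0$. The segment from $y$ to $y'$ then lies in the cone.

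\emph{Case 3: $Q(v)>0$ and $r=1$.} The frames are now $\sigma tv+y$ and $\sigma'tv+y'$ with $\sigma,\sigma'\in\{\pm1\}$. If some $\tau<1$ is tight, then \eqref{eq:sign} with $t\to\infty$ gives $\sigma=\sigma'$.

Otherwise no $H_\tau|_V$ with $\tau\in[0,1]$ is negative semidefinite. Lemma \ref{lem:yuan} gives $y_0\in V$ with $H_0(y_0)>0$ and $H_1(y_0)>0$. We can move $y$ within its cone to $y_0$ or $-y_0$. There every real coefficient of $v$ is admissible, so we can change $\sigma$.

In both situations we may assume $\sigma=\sigma'$. We then join $y$ to $y'$ as at the end of Case 2.
\end{proof}

\subsection{The skew case}

In the skew case, the real cone in the preceding proof is replaced by a complex one, and the signs disappear.

\begin{theorem}\label{thm:skew}
If $S$ is skew-symmetric, then $\K_1$ is connected or empty for every $r$.
\end{theorem}

\begin{proof}
The set $\K_0$ is connected or empty, since it retracts onto an unoriented Grassmannian. For $r\le1$ we have $\K_1=\K_0$, so let $r\ge2$.

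Fix two planes in $\K_1$. As before, we may assume that the pencil is transversal, and we argue by induction on $m$. If no parameter is singular, Lemma \ref{lem:def} finishes the proof. Otherwise that lemma reduces us to the case $H_1v=0$ with $0\ne v\in\mathbb C^m$.

Transversality gives $Q(v)\ne0$. Since $H_{-1}\bar v=0$, the vectors $v$ and $\bar v$ are orthogonal for both $H_1$ and $H_{-1}$, hence for the whole pencil. Thus $F=\operatorname{span}_\R\{\operatorname{Re}v,\operatorname{Im}v\}$ is two-dimensional and $Q$ is definite on it. Because $SF=QF$, the $Q$-orthogonal complement $V$ of $F$ is also $S$-orthogonal to $F$. In the basis $(v,\bar v)$, the form $H_1$ on $F\otimes\mathbb C$ is $\diag(0,2Q(v))$.

If $Q(v)<0$, shrinking the $F$-component moves both planes into $V$ within $\K_1$, and the induction hypothesis applies.

Let $Q(v)>0$. After a small perturbation, both planes project onto $F$ along $V$. The complexification of such a plane has a basis
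\[
(t\bar v+\bar y,\;tv+y,\;U_1)
\]
with $t=1$, where $y\in V\otimes\mathbb C$ and $U_1$ is a frame of a real $(r-2)$-plane $\Pi_1\subset V$. Conversely, any such data with $t>0$ define a real $r$-plane. The $H_1$-Gram matrix depends on $t$ only through the term $2t^2Q(v)$ in its first diagonal entry. So increasing $t$ preserves positivity, and the Gram matrix is positive definite for large $t$ exactly when
\begin{equation}\label{eq:cpair}
(y,U_1)^*H_1(y,U_1)\succ0 .
\end{equation}

It remains to show that the pairs $(y,\Pi_1)$ satisfying \eqref{eq:cpair} form a connected set. This set is open, so its projection to $\Pi_1$ is an open map. The base consists of the $(r-2)$-planes in $V$ on which $H_1$ is positive definite, and it is connected by induction. Each fiber is the positive cone of a Hermitian form of index $\ind(H_1|_V)-r+2$. This index is positive because one fiber is nonempty. Hence all fibers are nonempty and connected, and so is the set of pairs.
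\end{proof}

\section{Comparison of the two distances}\label{sec:4}

\subsection{Intersections with spectral balls}

Fix $A\in\R^{n\times p}$ and $R>0$. On the space of pairs $(w,x)\in\R^p\times\R^n$ we take
\begin{equation}\label{eq:pencil}
Q(w,x)=R^2\|w\|^2-\|x-Aw\|^2,\qquad S=\diag(-J,B),\qquad r=p .
\end{equation}
Every $p$-plane on which $Q$ is positive definite is the graph of a matrix $Z$. For the frame $U_Z=\binom{I}{Z}$ we have
\[
U_Z\tp H_\tau U_Z=R^2I-(Z-A)\tp(Z-A)+\tau\iota(Z\tp BZ-J).
\]

\begin{proposition}\label{prop:ball}
Let $X,Y\in\M$ lie in the interior of $\mathbb B(A,R)$.
\begin{enumerate}
\item In the skew case, $X$ and $Y$ lie in one component of $\M\cap\mathbb B(A,R)$.
\item In the symmetric case, put $\Delta(\tau)=\det(U_X\tp H_\tau U_Y)$. If $\Delta(\tau)>0$ for every tight $\tau\in\R$, the same conclusion holds. If $\Delta(\tau)<0$ for some tight $\tau$, then no path in $\M$ joins $X$ to $Y$ inside the open ball.
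\end{enumerate}
\end{proposition}

\begin{proof}
Every $H_\tau$ is positive definite on the graphs of $X$ and $Y$. After an affine change of parameter, Theorem \ref{thm:skew} or Theorem \ref{thm:sym} applies on $[-\beta,\beta]$ for any $\beta>0$. It joins $X$ to $Y$ in the compact set
\[
\{Z: U_Z\tp H_\tau U_Z\succeq0\text{ for }|\tau|\le\beta\}.
\]
As $\beta\to\infty$, these sets decrease to $\M\cap\mathbb B(A,R)$, and Lemma \ref{lem:nest} applies. The last assertion follows from \eqref{eq:nonzero}.
\end{proof}

\subsection{The symplectic Stiefel manifold}

\begin{theorem}\label{thm:sp}
In the skew case, $\M\cap\mathbb B(A,R)$ is connected or empty for all $A$ and $R$. Consequently,
\[
d(X,Y)\le K(n,p)\|X-Y\|\qquad\text{for all }X,Y\in\M,
\]
with a constant that does not depend on $B$ or $J$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:ball} to every radius $R'>R$ and use Lemma \ref{lem:nest}. For the estimate, take $A=X$ and $R=\|X-Y\|_2$, and apply Lemma \ref{lem:length}.
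\end{proof}

Thus all sublevel sets of the nonconvex problem $\min_{X\in\M}\|X-A\|_2$ are connected. From any feasible point, a global minimizer can be reached along a feasible path on which the objective never exceeds its initial value.

\subsection{The indefinite Stiefel and hyperbolic manifolds}

In this subsection, \eqref{go} is symmetric and standard. We first compute the index of the pencil \eqref{eq:pencil} for a ball centered on $\M$.

\begin{lemma}\label{lem:index}
Let $A=X\in\M$ and $\tau>1$, and put $\kappa=R^2(\tau+1)/\tau^2$. Then
\begin{equation}\label{eq:index}
\ind H_\tau=n_++\ind\Big(\kappa I-J-\frac{2}{\tau-1}X_+\tp X_+\Big).
\end{equation}
If $\kappa I-J\succ0$, then $\tau$ is tight if and only if
\begin{equation}\label{eq:tight}
X_+(\kappa I-J)^{-1}X_+\tp\succeq\frac{\tau-1}{2}I .
\end{equation}
\end{lemma}

\begin{proof}
The $x$-block of $H_\tau$ is $\tau B-I$, which has index $n_+$. Its Schur complement is
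\[
R^2I-\tau J-\frac{\tau}{\tau-1}X_+\tp X_+-\frac{\tau}{\tau+1}X_-\tp X_- .
\]
Since $X_-\tp X_-=X_+\tp X_+-J$, this is $\tau^2/(\tau+1)$ times the matrix in \eqref{eq:index}. The right-hand side of \eqref{eq:index} is also the index of
\[
\begin{pmatrix}\kappa I-J&X_+\tp\\X_+&\frac{\tau-1}2I\end{pmatrix}.
\]
Taking the other Schur complement gives \eqref{eq:tight}.
\end{proof}

\begin{lemma}\label{lem:good}
Let $X,Y$ lie in one component of $\M$, let $A=X$, and let $R>\|X-Y\|_2$. Then $\Delta(\tau)>0$ for every tight $\tau\ge0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $n_+>p$;
\item[(b)] $p_+=0$;
\item[(c)] $n_+=p_+\ge1$ and $R\notin(\sigma,3\sigma)$, where $\sigma$ is the smallest singular value of $X_{++}$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $E=Y-X$ we have $\Delta(\tau)=\det(R^2I+\tau X\tp BE)$. The symmetric part of this matrix is $R^2I-\frac\tau2E\tp BE$, which is positive definite for $0\le\tau\le2$. Hence $\Delta>0$ on $[0,2]$. By \eqref{eq:nonzero}, the sign of $\Delta$ is constant on every interval of tight parameters.

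In case (a), \eqref{eq:index} shows that no $\tau>1$ is tight.

In case (b) we have $J=-I$, and \eqref{eq:tight} reads
\[
2X_+X_+\tp\succeq\big(\tau-1+R^2(1-\tau^{-2})\big)I .
\]
The right-hand side increases with $\tau$. So the tight parameters $\tau>1$, if there are any, form an interval with left endpoint $1$, and $\Delta>0$ on it.

Consider case (c). The $B$-orthogonal complement of the range of $X$ is negative definite. Complete $X$ to a square matrix $\hat X$ with $\hat X\tp B\hat X=\diag(J,-I)$. Then $\hat X\diag(J,-I)\hat X\tp=B$, so $X_+JX_+\tp\succeq I$. For a unit vector $u\in\R^{p_+}$, the numbers
\[
a=\|X_{++}\tp u\|^2,\qquad b=\|X_{+-}\tp u\|^2
\]
therefore satisfy $a\ge1+b$. In particular, $\sigma\ge1$.

We claim that $\tau>1$ is tight exactly when, for every unit vector $u$,
\begin{equation}\label{eq:g}
g_u(\tau):=2(a+b)+\frac{2(a-b-1)}{\kappa}+\frac{\tau^2}{R^2}+\frac{R^2}{\tau^2}-R^2\ge0 .
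\end{equation}
For $\kappa>1$, this follows from \eqref{eq:tight} and the identity
\[
g_u=\frac{2(\kappa^2-1)}{\kappa}\Big(\frac a{\kappa-1}+\frac b{\kappa+1}-\frac{\tau-1}2\Big).
\]
For $\kappa\le1$, the matrix in \eqref{eq:index} is negative semidefinite on the first $p_+$ coordinates, so $\tau$ is tight. In this case also $g_u\ge(\tau+1)/\kappa-(\tau-1)\kappa>0$. The claim follows.

If $R\le\sigma$, then $g_u\ge2\sigma^2-R^2>0$. Every $\tau>1$ is then tight, and we are done.

Let $R\ge3\sigma$, and choose $u$ with $a=\sigma^2$. For $2\le\tau\le R$ we have $\kappa\ge1$, so
\[
g_u(\tau)\le4\sigma^2-1-\tfrac34R^2<0 .
\]
On $[R,\infty)$, every function $g_u$ is nondecreasing. Hence the tight parameters $\tau\ge2$ form a half-line, and it suffices to prove $\Delta(\tau)>0$ for large $\tau$.

For large $\tau$, the form $H_\tau$ is negative definite on $\mathcal N=\{(w,x):w_-=0,\ x_+=0\}$. For $Z\in\M$ put
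\[
T_Z=\begin{pmatrix}Z_{++}&Z_{+-}\\0&I\end{pmatrix}.
\]
This matrix is invertible because $Z_{++}\tp Z_{++}\succeq I$. As $X$ and $Y$ lie in one component, $\det T_X\det T_Y>0$. Let $U=U_XT_X^{-1}$ and $U'=U_YT_Y^{-1}$. The columns of $U-U'$ lie in $\mathcal N$, so
\[
U\tp H_\tau U'+U'^{\top}H_\tau U\succeq U\tp H_\tau U+U'^{\top}H_\tau U'\succ0 .
\]
Thus $\det(U\tp H_\tau U')>0$, and therefore $\Delta(\tau)>0$.
\end{proof}

\begin{theorem}\label{thm:ind}
In the symmetric case, $\M$ is normally embedded if and only if neither of the conditions
\begin{equation}\label{eq:bad}
0<p_+<n_+\le p,\qquad\qquad 0<p_-<n_-\le p
\end{equation}
holds. If one of them holds and $\M$ is standard, then one component of $\M$ contains points $X_s,Y_s$, for all $s\ge3$, such that
\[
\|X_s-Y_s\|=2,\qquad \|X_s\|_2=\sqrt{1+2s^2},\qquad d(X_s,Y_s)\ge s/\sqrt2 .
\]
\end{theorem}

\begin{proof}
We may assume that $\M$ is standard. Replacing $(B,J)$ by $(-B,-J)$ leaves $\M$ unchanged, interchanges the subscripts $+$ and $-$, and replaces $\tau$ by $-\tau$.

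Suppose that neither condition in \eqref{eq:bad} holds. Let $X\ne Y$ lie in one component, and put $\delta=\|X-Y\|_2$. Lemma \ref{lem:good} applies to both signs of $\tau$, provided that $R>\delta$ avoids at most two intervals of the form $(\sigma,3\sigma)$. Since $3^2<10$, such an $R$ exists in $(\delta,10\delta]$. By Proposition \ref{prop:ball}, $X$ and $Y$ lie in one component of $\M\cap\mathbb B(X,10\delta)$. Lemma \ref{lem:length} gives $d(X,Y)\le K(n,p)\delta$.

Conversely, suppose that $0<p_+<n_+\le p$. Then $k=n_+-p_+$ satisfies $1\le k\le p_-$. Let $e_j$ and $f_j$ be the positive and negative coordinate vectors of $\R^n$. Let $X_s$ have the columns
\[
e_1,\dots,e_{p_+};\qquad se_{p_++j}+\sqrt{1+s^2}\,f_j\quad(1\le j\le k);\qquad f_j\quad(k<j\le p_-).
\]
Let $Y_s$ be obtained from $X_s$ by negating the first column. At $s=0$ we can rotate $e_1$ to $-e_1$ through $e_{p_++1}$. Hence all these matrices lie in one component.

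Take $A=X_s$, $R=s/\sqrt2>2$ and $\tau=s^2$. Then $\kappa<1$. The matrix in \eqref{eq:index} is diagonal. Its first $p_++k$ entries are negative and its other entries are positive. Hence $\ind H_\tau=n_++p_--k=p$, so $\tau$ is tight. On the other hand,
\[
\Delta(\tau)=(R^2-2\tau)R^{2(p-1)}<0 .
\]
By Proposition \ref{prop:ball}, every feasible path from $X_s$ to $Y_s$ reaches spectral distance $R$ from $X_s$. Its length is therefore at least $R$.
\end{proof}

A penalty function such as the one in \cite{ZLXT} agrees with the objective on $\M$. The classification determines when every geodesically Lipschitz objective has a Lipschitz extension at all.

\begin{corollary}
Every $d$-Lipschitz function on a component of $\M$ extends to a Lipschitz function on $\R^{n\times p}$ if and only if we are in the skew case, or in the symmetric case with neither condition in \eqref{eq:bad}.
\end{corollary}

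\begin{proof}
If $\M$ is normally embedded and $f$ is $L$-Lipschitz for $d$, then $Z\mapsto\inf_X\{f(X)+KL\|Z-X\|\}$ is such an extension. Otherwise, make $\M$ standard, let $s$ run over $10,10^2,\dots$, and put
\[
f=\sup_s\max\{0,\;s/2-d(\cdot,X_s)\}.
\]
We have $d(Y_{s'},X_s)\ge|s-s'|\ge s/2$ for $s'\ne s$. Together with Theorem \ref{thm:ind}, this gives $f(Y_s)=0$. So $f$ is finite and $1$-Lipschitz for $d$. But $f(X_s)\ge s/2$ and $\|X_s-Y_s\|=2$.
\end{proof}

\subsection{Dimension-free constants}

The constant supplied by Lemma \ref{lem:length} depends on the dimensions. For tall matrices it can be replaced by an absolute one. The argument uses the Procrustes description of the Bures--Wasserstein distance \cite{BJL}.

\begin{proposition}\label{prop:tall}
Let $\M$ be standard. If $n\ge2p$ in the skew case, or $n_\pm>p$ in the symmetric case, then $K=\pi+\pi^2/4$ is admissible. If $n\ge6p$ or $n_\pm\ge3p$, respectively, then the optimal constant is $K=\pi/2$.
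\end{proposition}

\begin{proof}
Write $X=M+D$ and $Y=M-D$. The semicircle
\[
\tilde X(\theta)=\begin{pmatrix}M+\cos\theta\,D\\ \sin\theta\,D\end{pmatrix},\qquad0\le\theta\le\pi,
\]
satisfies $\tilde X\tp\diag(B,B)\tilde X=J$ and has length $\frac\pi2\|X-Y\|$.

In the symmetric case, feasibility depends only on the Gram matrices $X_\pm\tp X_\pm$. In the skew case, view $X$ as a complex $(n/2)\times p$ matrix; feasibility then depends only on $X^*X$. Under the first hypothesis these blocks have at least $p$ rows, so they realize every positive semidefinite Gram matrix. Moreover, the minimum over orthogonal or unitary $O$,
\[
\min_O\|Z-OZ'\|^2=\|Z\|^2+\|Z'\|^2-2\big\|(Z^*Z)^{1/2}(Z'^*Z')^{1/2}\big\|_*,
\]
depends only on the Gram matrices and not on the number of rows. Starting at $X$, we can therefore realize the Gram matrices of any subdivision of $\tilde X$ by points of $\M$, without increasing consecutive distances.

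By the Arzel\`a--Ascoli theorem, refining the subdivision gives a path in $\M$ of length at most $\frac\pi2\|X-Y\|$. It runs from $X$ to a point $OY$, where $O$ belongs to $U(n/2)$ or, since $n_\pm>p$, can be chosen in $SO(n_+)\times SO(n_-)$. Write $O=e^\Omega$ in this group, with rotation angles in $[-\pi,\pi]$. The path $e^{t\Omega}Y$, $0\le t\le1$, has length
\[
\|\Omega Y\|\le\tfrac\pi2\|OY-Y\|\le\tfrac\pi2\big(1+\tfrac\pi2\big)\|X-Y\| .
\]
Adding the two lengths proves the first claim.

Under the second hypothesis, consider the smallest $B$-invariant subspace containing the range of $D$. It has an isometric copy, under a map commuting with $B$, that is orthogonal to the ranges of $X$ and $Y$. Hence the semicircle itself can be placed in $\M$, and $K=\pi/2$ is admissible.

For sharpness, take $X\in\M$ with coordinate vectors as columns. Negate its first column, or its first conjugate pair of columns in the skew case. This block has norm at least $\rho$ everywhere on $\M$, where $\rho=1$ or $\rho=\sqrt2$, respectively. So the geodesic distance is at least $\pi\rho$, while the Euclidean distance is $2\rho$.
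\end{proof}

\section{The reach of $\M$}\label{sec:5}

The normal space at $X$ consists of the matrices $BX\Lambda$, where $\Lambda$ is symmetric in the symmetric case and skew-symmetric in the skew case. The usual way to bound the reach is to bound $\|BX\Lambda\|/\|\Lambda\|$ from below. This ratio has infimum zero if $J$ is symmetric and indefinite, or skew-symmetric with $p>2$. Nevertheless, square matrices have positive reach, because their rows satisfy a second quadratic identity.

\begin{theorem}\label{thm:reach}
Let $\M$ be standard.
\begin{enumerate}
\item In the symmetric case, $\reach\M=1$ if $J$ is definite or $p=n$, and $\reach\M=0$ otherwise.
\item In the skew case, $\reach\M=\sqrt2$ if $p=2$ or $p=n$, and $\reach\M=0$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\rho=1$ in the symmetric case and $\rho=\sqrt2$ in the skew case. For every $E$ we have $\|E\tp BE\|_*\le\|E\|^2$. The nonzero singular values of a skew-symmetric matrix occur in pairs, so in both cases
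\begin{equation}\label{eq:EBE}
\|E\tp BE\|\le\|E\|^2/\rho .
\end{equation}
For the pair of points at the end of the preceding proof, $Y-X$ is normal at $X$ and has norm $2\rho$. Hence $\reach\M\le\rho$ by Lemma \ref{lem:fed}. In what follows, $X,Y\in\M$ are arbitrary and $E=Y-X$.

\emph{Definite $J$, or the skew case with $p=2$.} In the first case $X\tp X\succeq I$. In the second, $\|X\|^2\ge2$ and $\Lambda$ is a multiple of $J$. In both cases $\|BX\Lambda\|\ge\|\Lambda\|$. The identity $E\tp BX+X\tp BE=-E\tp BE$ gives
\[
|\langle E,BX\Lambda\rangle|=\tfrac12|\langle E\tp BE,\Lambda\rangle|\le\frac1{2\rho}\|E\|^2\|BX\Lambda\| .
\]
Lemma \ref{lem:fed} yields $\reach\M\ge\rho$.

\emph{The case $p=n$.} Here $B=J$. The map $Z^\star=J^{-1}Z\tp J$ is an isometric involution that reverses products, and $\M$ is the group $\{X:X^\star=X^{-1}\}$. Both polar factors of $X$ lie in $\M$. After left multiplication by an orthogonal element, we may assume that $X$ is symmetric positive definite.

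Put $G=X^{-1}Y-I$. Then $G^\star=Y^{-1}X-I$ commutes with $G$, and
\[
W:=E^\star E=G^\star G=-(G+G^\star),\qquad EE^\star=XGG^\star X^{-1}=XWX^{-1}.
\]
A normal vector has the form $N=X^{-1}L$ with $L^\star=L$. It satisfies $N^\star=LX$ and
\[
\langle E,N\rangle=\langle G,L\rangle=-\tfrac12\langle W,L\rangle
=-\tfrac12\big\langle X^{1/2}WX^{-1/2},\,X^{-1/2}LX^{1/2}\big\rangle .
\]
By \eqref{eq:EBE}, applied to $E$ and to $E\tp$, the two factors satisfy
\begin{align*}
\|X^{1/2}WX^{-1/2}\|^2&=\langle W,XWX^{-1}\rangle=\langle E^\star E,EE^\star\rangle\le\|E\|^4/\rho^2,\\
\|X^{-1/2}LX^{1/2}\|^2&=\langle X^{-1}L,LX\rangle=\langle N,N^\star\rangle\le\|N\|^2 .
\end{align*}
Lemma \ref{lem:fed} again yields $\reach\M\ge\rho$.

\emph{The remaining cases.} Write $\omega(x,y)=x\tp By$ and fix $s>0$. After orthogonal changes of coordinates, we construct a curve $Z_t$ in $\M$ by prescribing two or four columns. The other columns are fixed coordinate vectors. Pairs of vectors whose products are not specified below are $\omega$-orthogonal.

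In the symmetric case, $J$ is indefinite and $n>p$. Take orthonormal vectors $e,f,u$ with $\omega(e,f)=1$ and $\omega(u,u)=\epsilon=\pm1$, and use the columns
\[
se,\qquad z_1=z_2=s^{-1}f+tu-\tfrac12\epsilon st^2e .
\]
In the skew case, $n>p>2$. Take orthonormal vectors $e_1,e_2,f_1,f_2,u_1,u_2$ with $\omega(e_j,f_j)=\omega(u_1,u_2)=1$, and use the columns
\[
se_1,\qquad se_2,\qquad z_1=s^{-1}f_1+tu_1-st^2e_2,\qquad z_2=s^{-1}f_2+tu_2 .
\]
In both cases the quadratic form $c(Z)=\omega(z_1,z_2)$ vanishes on $\M$. So $N=\nabla c(Z_0)$ is normal at $Z_0$, and $\|N\|\le2/s$. For $E_t=Z_t-Z_0$ we have
\[
|\langle E_t,N\rangle|=|c(E_t)|=t^2,\qquad\|E_t\|^2\le2t^2+s^2t^4 .
\]
Letting $t\to0$ in Lemma \ref{lem:fed} gives $\reach\M\le2/s$. Since $s$ is arbitrary, the reach is zero.
\end{proof}

\section{Conclusion}

We have determined when the geodesic and Euclidean distances on $\{X:X\tp BX=J\}$ are globally comparable. They are comparable on every symplectic Stiefel manifold, and on every component of a symmetric constraint outside the two ranges \eqref{eq:bad}. Inside these ranges, a determinant sign separates nearby points until a path has traveled a distance comparable to their norm. Normal embedding is strictly weaker than the existence of a uniform tubular neighborhood: the symplectic Stiefel manifolds with $2<p<n$ have the first property and lack the second.

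Outside the range of Proposition \ref{prop:tall}, our constant $K(n,p)$ comes from a general semialgebraic estimate. We do not know whether it can be chosen independently of the dimensions, or whether $\pi/2$ is admissible for the symplectic group.

\end{document}
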